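# Isotropic Probes Simulate Every Finite-Precision Gradient Estimator: An Information-Theoretic Limit on Gradient-Aligned Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Many zeroth-order (ZO) fine-tuning methods learn where the gradient lies and aim their perturbations there to reduce variance. We prove that, with unrestricted computation, this saves at most a constant factor per bit read.

Take any gradient estimator that keeps state, chooses its probes adaptively, and reads $B$ bits in expectation over $T$ steps. We construct an estimator that only compares directional derivatives along independent standard Gaussian directions with thresholds. Given upper bounds on the first estimator's bits, total mean squared error and total squared bias on the same gradient sequence, ours makes $O(B+T)$ comparisons in expectation and meets both error bounds up to a universal constant. It is exactly unbiased if the original is. The dimension, horizon and sequence are arbitrary, and the sequence may react to our outputs.

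If an estimator achieves only a fraction $\alpha$ of the descent of an exact gradient step, Gaussian probes achieve a constant share of that descent with overhead $O(1/\alpha)$. They also compete with the best schedule of low-rank subspaces in hindsight. The factor $1/\alpha$ and the dependence on precision are necessary. If pseudorandom generators exist, no general simulation runs in polynomial time.

## 1 Introduction

Zeroth-order optimization fine-tunes large language models from forward passes alone (Malladi et al., 2023). Its main weakness is variance, which for the standard Gaussian estimator grows linearly with the number of parameters $d$.

A common remedy is to change the perturbations. They have been aimed along surrogate gradients (Maheswaranathan et al., 2019), along estimated gradients (Ma & Huang, 2025), and into activation subspaces (Lin et al., 2026). P-GAP (Mi et al., 2025), our starting point, periodically computes a low-rank decomposition of an estimated gradient. It then perturbs inside the resulting frames until the next refresh. Its authors ask whether well-chosen directions and a smaller perturbation space can reduce variance.

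Such a method changes both the direction that is probed and the way the answer is used. For a projector $P$ of rank $q$ and a standard Gaussian $z$, the estimators $\langle g,Pz\rangle Pz$ and $\langle g,z\rangle Pz$ both have mean $Pg$. Their second moments are

$$(q+2)\|Pg\|^2\qquad\text{and}\qquad q\|g\|^2+2\|Pg\|^2 .$$

When $P$ captures most of $g$, the isotropic probe does as well as the aligned one. This example uses a known subspace and a linear estimator, and it suggests a general question.

**Q1: *Can any rule for choosing perturbations, however adaptive, reduce variance by more than isotropic perturbations can?***

There is no direct reduction. An aligned probe can read a component of the gradient that is far too small for isotropic probes to detect. That component can then determine all later probes, so a simulation cannot reproduce the state of the method it simulates.

Subspace methods must also decide what to store and when to replace it.

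**Q2: *Can one method compete with the best subspaces, ranks and refresh times, all chosen in hindsight?***

We count probes and leave computation and memory unrestricted. Our contributions are as follows.

- **A simulation theorem.** Every estimator that reads finitely many bits is matched on the same gradient sequence by Gaussian comparisons. The expected cost is $O(1)$ comparisons per bit and per step. Given bounds on the total error and squared bias are preserved up to a universal constant (Theorem 1). This includes estimators that compress a backpropagated gradient. Variance-based guarantees for nonconvex SGD transfer (Corollary 1).
- **Competition with refresh schedules.** For estimators that discard most of the gradient, we bound the overhead by $O(1/\alpha)$ (Theorem 2). A single method competes with every low-rank schedule, with each refresh charged for the size of its frames (Corollary 2).
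- **Matching limits.** Alignment can gain the factor $1/\alpha$, and it can gain a factor proportional to the precision of a probe. Under a standard cryptographic assumption, it can also save computation (Theorem 3).

## 2 Preliminaries

**Notations.** Norms are Euclidean, or Frobenius for matrices. The letter $C$ denotes a universal constant. All maps are measurable. We use the Gibbs variational inequality

$$\ln\int e^{F}\,d\Pi\ \ge\ \int F\,d\Pi'-\mathrm{KL}(\Pi'\|\Pi).\tag{1}$$

**Zeroth-order probes.** A probe of a gradient $g\in\mathbb R^d$ along $z$ has value $\langle g,z\rangle$. This is the limit of the two-point difference quotient, and forward-mode differentiation computes it directly. A *comparison* asks whether this value lies on a specified side of a threshold.

An *isotropic scheme* takes directions in order from an i.i.d. $\mathcal N(0,I_d)$ stream and makes at least one comparison for each. It cannot alter or skip a direction. It chooses only the thresholds, when to stop, and its output $\hat g_t$.

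**Gradient sequences.** Gradients $g_1,\dots,g_T$ arrive in order. The $\sigma$-field $\mathcal F_t$ contains everything determined before our scheme begins step $t$, including $g_t$ and our earlier outputs. Our coins at step $t$ are independent of $\mathcal F_t$. The sequence is otherwise arbitrary. Each step may also reveal $\mathcal F_t$-measurable side information, such as weights or activations.

**Reference schemes.** The method to be simulated has two parts.

- The *decoder* draws a fresh seed $\rho_t$ at step $t$, reads bits until it decides to stop, and outputs $\tilde g_t$. It may use all seeds, bits and side information received so far.
- The *encoder* supplies the bits. It may use $\mathcal F_t$, everything the decoder knows, and private coins.

Every ZO estimator whose probe answers have $b$ bits has this form, with $b$ bits read per probe. So does every gradient compressor, with or without memory.

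The reference scheme runs in the background on our gradient sequence. Its seeds and private coins are independent of our run, and we never see its messages. Let $\ell_t$ be the number of bits it reads at step $t$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and its earlier seeds and messages, and put $\bar g_t=\mathbb E[\tilde g_t\mid\mathcal G_t]$. Its total bits, mean squared error and squared bias are

$$B=\mathbb E\sum_t\ell_t,\qquad M=\mathbb E\sum_t\|\tilde g_t-g_t\|^2,\qquad S=\mathbb E\sum_t\|\bar g_t-g_t\|^2 .$$

For our scheme, $\hat N$ is the expected total number of comparisons, and

$$\hat M=\mathbb E\sum_t\|\hat g_t-g_t\|^2,\qquad \hat S=\mathbb E\sum_t\big\|\mathbb E[\hat g_t\mid\mathcal F_t]-g_t\big\|^2 .$$

## 3 Methodology

We keep weights on all histories that the reference decoder could have had, and let each history predict the gradient at every resolution. Comparisons then locate the gradient among these predictions. A random choice of resolution removes the bias.

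### 3.1 Locating a Gradient among Experts

Let $(\Theta,\Pi)$ be a probability space of *experts*, each with initial weight $\omega(\theta)=1$. Weights persist from one call to the next. A call has a target $g$, a scale $\sigma>0$ and predictions $h:\Theta\to\mathbb R^d$, all fixed before its coins are drawn.

**Procedure Locate$(g,\sigma,h)$.** For rounds $k=1,2,\dots$:

1. Draw $\theta_k$ from the law proportional to $\omega\,d\Pi$, and set $y_k=h(\theta_k)$.
2. Take two fresh directions $z,z'$. For each $v\in\{\pm z,\pm z'\}$, ask whether $\langle y_k-g,v\rangle>\sigma\sqrt k$.
3. If all four answers are no, *accept* the round. Otherwise *reject* it, and halve the weight of each $\theta$ for which $\langle h(\theta),v\rangle\ge\langle y_k,v\rangle$ for some $v$ answered yes.
4. If at least half the rounds of this call have been accepted, stop and return the average of the accepted $y_k$.

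**Lemma 1 (Error and total cost).**

(i) If a call stops almost surely, with $K$ rounds and output $u$, then conditionally on its start
$$\mathbb E\|u-g\|^2\le2\sigma^2\,\mathbb EK.$$

(ii) For any adaptively chosen sequence of calls, indexed by $s$, put
$$R(\theta)=\sum_s\frac{\|h_s(\theta)-g_s\|^2}{\sigma_s^2},\qquad\Lambda=-\ln\int e^{-R}\,d\Pi .$$
Then $\mathbb E\sum_sK_s\le2\,\mathbb E[\text{number of calls}]+700\,\mathbb E\Lambda$.

The prior enters once for the entire run. Information that remains useful for many steps is therefore paid for once.

### 3.2 Predictions at Every Resolution

**Motivation.** To remove bias we need arbitrarily accurate predictions, although one output of the reference scheme may be very noisy. Averaging $2^j$ outputs gives a suitable prediction at resolution $j$. However, the resulting bounds cost as much at each resolution as the whole reference scheme does. The next lemma makes the costs summable.

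**Lemma 2 (Multiscale priors).** Fix $\tau>0$. To each probability measure $\nu$ on $\mathbb R^d$ one can measurably assign probability measures $\pi_0[\nu],\pi_1[\nu],\dots$ with the following property. If $p$ has mean $\bar g$ and total variance $v<\infty$, then

$$\sum_{j\ge0}2^{-j}\left[-\ln\int e^{-2\cdot4^j\|h-\bar g\|^2/\tau^2}\,\pi_j[\nu](dh)\right]\le30\,\mathrm{KL}(p\|\nu)+\frac{5v}{\tau^2}.$$

### 3.3 The Simulation

An expert $\theta$ consists of seeds $\rho_t$, infinite strings $w_t$ of fair bits, and uniform random variables $\upsilon_{t,j}$, for $t\le T$ and $j\ge0$. Under $\Pi$ these are independent.

To predict at step $t$, the expert runs the decoder through the earlier steps, using its own seeds and bits and the actual side information. Let $\nu_t^\theta$ be the law of the next output under a fresh seed and fresh fair bits. If the decoder ever reads forever, that output and all later ones are defined to be zero. The expert uses $\upsilon_{t,j}$ to generate a prediction $h_{t,j}(\theta)$ with law $\pi_j[\nu_t^\theta]$.

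**Algorithm 1.** The inputs are the decoder, $\tau>0$, and a depth $j_*\in\{0,1,\dots,\infty\}$. At step $t$:

1. Draw $J_t\le j_*$ with $\Pr(J_t\ge j)=2^{-j}$ for integers $0\le j\le j_*$. Write $p_j=\Pr(J_t=j)$.
2. For $j=0,\dots,J_t$, compute $u_j=\mathrm{Locate}(g_t,2^{-j}\tau,h_{t,j})$.
3. Output $u_0$ if $J_t=0$. Otherwise output $u_0+(u_{J_t}-u_{J_t-1})/p_{J_t}$.

**Theorem 1 (Isotropic simulation).** For every decoder, encoder and gradient sequence, let

$$Q=T+B+\frac{M+2^{j_*}S}{\tau^2},$$

where $\infty\cdot0=0$. If $Q$ is finite, Algorithm 1 terminates almost surely and satisfies

$$\hat N\le CQ,\qquad\hat M\le C\tau^2Q,\qquad\hat S\le C2^{-j_*}\tau^2Q .$$

In particular, suppose we are given bounds $B\le B_0$, $M\le M_0$ and $S\le S_0\le M_0$, with $M_0>0$. Choose $\tau^2=M_0/(T+B_0)$ and $j_*=\lfloor\log_2(M_0/S_0)\rfloor$, with $j_*=\infty$ if $S_0=0$. Then

$$\boxed{\ \hat N\le C(T+B_0),\qquad\hat M\le CM_0,\qquad\hat S\le CS_0.\ }$$

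This answers Q1. An unbiased method that uses $N\ge T$ adaptive probes of $b$ bits can be replaced by an unbiased one that uses $O(bN)$ Gaussian comparisons in expectation. Its variance bound grows by a constant factor.

Conversely, an isotropic scheme is itself a reference scheme that reads one bit per comparison. On any family of fixed gradient sequences, estimation from Gaussian comparisons and unrestricted gradient compression therefore have the same optimal tradeoff, up to constants and the additive $T$.

Algorithm 1 does not depend on the encoder, so on a fixed sequence the encoder may even know the future. It can also simulate countably many decoders at once: the encoder first names the $i$-th decoder with $O(\log(i+1))$ bits.

## 4 Consequences and Limits

### 4.1 Convergence of Nonconvex SGD

Let $f$ be $L$-smooth, with $f(x_1)-\inf f\le\Delta$. Given the past, let $g_t$ have mean $\nabla f(x_t)$ and variance at most $\sigma^2$. Run $x_{t+1}=x_t-\eta\hat g_t$.

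**Corollary 1.** Let $\beta,q\ge1$ and $\epsilon>0$. Suppose that along this run some unbiased reference scheme satisfies

$$B\le\beta T,\qquad M<\infty,\qquad M\le q\sum_t\mathbb E\|g_t\|^2.$$

With the parameters of Appendix A.4, Algorithm 1 gives $T^{-1}\sum_t\mathbb E\|\nabla f(x_t)\|^2\le\epsilon^2$, where

$$T=O\!\left(1+\frac{qL\Delta(\sigma^2+\epsilon^2)}{\epsilon^4}\right),\qquad\hat N=O(\beta T).$$

Only totals appear in the hypothesis. The reference scheme may have expensive refreshes and periods of high variance.

### 4.2 Estimators That Discard Most of the Gradient

A constant-factor bound on bias says little when the bias is comparable to the gradient. In that regime we measure descent directly. For nonzero gradients, put $e_t=g_t/\|g_t\|$ and define the *gain*

$$\gamma_t(u)=2\langle e_t,u\rangle-\|u\|^2=1-\|e_t-u\|^2,\qquad\Gamma(u)=\sum_t\gamma_t(u_t).$$

If $g_t$ is the gradient of an $L$-smooth loss, the step $-\|g_t\|u/L$ lowers the loss by at least $\gamma_t(u)\|g_t\|^2/(2L)$. The exact direction has gain 1. In this subsection, outputs estimate $e_t$.

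**Theorem 2.** Fix an integer $k\ge1$. Let experts $(\Theta,\Pi)$ make predictions $h_t(\theta)$ in the unit ball, available at the start of step $t$. There is an isotropic scheme with exactly $k$ sign comparisons per step such that, for every sequence of nonzero gradients,

$$\mathbb E\,\Gamma(\hat g)\ge\frac{48}{k}\,\mathbb E\ln\int e^{k\Gamma(h(\theta))/96}\,\Pi(d\theta).\tag{2}$$

For every decoder, the experts can be chosen so that, for every encoder,

$$\mathbb E\,\Gamma(\hat g)\ge\tfrac12\,\mathbb E\,\Gamma(\tilde g)-34B/k.$$

Thus, if the reference gain is $\alpha T>0$, then $T+136B/\alpha$ comparisons suffice for gain $\alpha T/4$.

Now let gradients be tuples of matrices of sizes $m_i\times n_i$. A *schedule* splits the steps into consecutive windows. In each window $I$ it chooses ranks $r_i\ge1$ and orthonormal frames $U_i\in\mathbb R^{m_i\times r_i}$ and $V_i\in\mathbb R^{n_i\times r_i}$. Let $P_t$ project onto the current space $\{(U_iZ_iV_i^\top)_i\}$. Define

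$$\mathrm{capture}=\sum_t\|P_te_t\|^2,\qquad\mathrm{cost}=\sum_I\sum_i\big(r_i(m_i+n_i)+|I|r_i^2\big).$$

**Corollary 2 (Best schedule in hindsight).** For every integer $k\ge1$ and $\epsilon\in(0,1)$, one isotropic scheme with $k$ comparisons per step satisfies, on every sequence of nonzero gradients,

$$\mathbb E\,\Gamma(\hat g)\ge\mathbb E\sup_{\text{schedules}}\left\{\frac{\mathrm{capture}}2-\frac{C\ln(3/\epsilon)}k\,\mathrm{cost}\right\}-8\epsilon T .$$

The supremum is inside the expectation, so the schedule may be chosen after the run.

This answers Q2. Suppose that almost surely some schedule of cost at most $cT$ captures a constant fraction of the gradient. Then $O(c)$ comparisons per step give constant average gain, without knowing the frames, ranks or windows. A refresh is charged $\sum_ir_i(m_i+n_i)$, whereas the analysis of Mi et al. (2025) uses a number of probes per refresh proportional to $d$.

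### 4.3 What Alignment Can Buy

**Theorem 3.** Each of the following holds for a single random gradient, without side information.

**(a) Small gain.** Let $0<\alpha\le1$ and $d\ge\alpha^{-2}$. There is a gradient law for which one aligned comparison has expected gain at least $\alpha/256$. Any estimator based on $k\ge1$ Gaussian probes, even with exact answers, has expected gain at most $26k\alpha^2$.

**(b) Precision.** Fix $\delta\in(0,1/20]$ and $b\ge3$. In sufficiently high dimension there is a law for which one aligned $b$-bit probe gives mean squared error $\delta^2$. Mean squared error at most $1/100$ requires at least
$$\frac{b-2}{4\log_2(1+\delta^{-2})}$$
Gaussian probes in expectation, even with exact answers.

**(c) Computation.** Assume pseudorandom generators secure against polynomial time exist. Fix $\delta\in(0,1/20]$ and an integer $c\ge2$, and let $d=b^c$. There are laws on $\mathbb R^{d+1}$ for which a polynomial-time aligned scheme has mean squared error $\delta^2$ with $b$ comparisons. For large $b$, every polynomial-time isotropic scheme with mean squared error at most $1/100$ makes more than $d/20$ comparisons in expectation.

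## 5 Related Work

**Perturbation design and gradient recovery.** The methods in Section 1 analyze particular perturbation rules. Ryabchenko et al. (2026) study externally supplied directional hints. Cai et al. (2022) and Allen et al. (2026) decode random probes under sparse and low-rank gradient models, and Allen et al. suggest that adaptive directions may perform better. Theorem 1 bounds this advantage for every gradient model, including models learned during the run.

**Compression and sensing.** The closest results are those of Jalali & Maleki (2016), who turn compression codes into recovery procedures, and Jalal et al. (2021), who prove near-optimality of Gaussian measurements for a general prior. Both concern approximate recovery of one signal. Theorem 1 handles adaptive sequences and competitors with hidden state, preserves exact unbiasedness, and loses no logarithm per bit.

Known gains from adaptivity are consistent with our results. They use high-precision answers (Indyk et al., 2011) or seek a component with little of the total energy (Kacham & Woodruff, 2023).

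**Techniques.** Locate combines weighted majority (Littlestone & Warmuth, 1994) with adaptive thresholds (Baraniuk et al., 2017). Debiasing by a random level follows Rhee & Glynn (2015).

Lemma 2 uses a penalized form of the area identity of Zadik (2026) and Pathak & Zhivotovskiy (2026). As in Zadik's proof of the majorizing measure theorem, it then converts estimation error into information. Our penalty is built from the output law of the reference decoder.

Theorem 2 applies standard exponential-weights aggregation (Juditsky et al., 2008). The capacity argument in Theorem 3(b) follows Price & Woodruff (2011).

## 6 Conclusion

Measured in bits, mean squared error and bias, Gaussian comparisons are as good as any method of estimating gradients, up to constants and a constant cost per step. This statement concerns directional derivatives, expected total budgets and a common gradient sequence.

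Our simulation is not a practical optimizer. Its constants are large, its memory is unrestricted, and Theorem 3(c) gives evidence that it cannot be efficient in general. Finding efficient versions for particular models, such as low-rank refresh schedules, remains open.

## A Appendix

### A.1 Proof of Lemma 1

**Step 1 (Accuracy).** Put $a_k=\|y_k-g\|$. Given the past and $y_k$, the two directions pass independently, each with probability at most $\sigma\sqrt k/a_k$. Hence the conditional mean of $a_k^2\mathbf1_{\{k\text{ accepted}\}}$ is at most $\sigma^2k$. At least $K/2$ rounds are accepted, so convexity gives

$$\|u-g\|^2\le\frac2K\sum_{k\le K}a_k^2\mathbf1_{\{k\text{ accepted}\}}\le2\sum_{k\le K}\frac{a_k^2}{k}\mathbf1_{\{k\text{ accepted}\}}.$$

The event $\{K\ge k\}$ is determined before round $k$. Taking expectations proves (i).

**Step 2 (The total weight falls).** Let $W=\int\omega\,d\Pi$. In one round, condition on the past and on $z,z'$, and let $f$ be the probability of rejection. For one of the four vectors $v$, the set

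$$\{\theta:\langle h(\theta)-g,v\rangle>\sigma\sqrt k\}$$

has normalized weight at least $f/4$.

Draw $\theta$ independently with the same law as $\theta_k$. By symmetry, with probability at least $\frac12(f/4)^2$ both lie in this set and $\langle h(\theta),v\rangle\ge\langle y_k,v\rangle$. Thus the expected fraction of weight that is halved is at least $f^2/32$. The expected decrease of $\ln W$ is therefore at least

$$f^2/64\ge(8f-1)/1024.$$

Stop the entire process after at most $n$ rounds. Let $N_n$ be the number performed, with final weights $\omega_n$ and total weight $W_n$. By the stopping rule, the first $k$ rounds of any call contain at least $(k-1)/2$ rejections. Summing over rounds gives

$$1024\,\mathbb E[-\ln W_n]\ge3\,\mathbb EN_n-4\,\mathbb E[\text{number of calls}].\tag{3}$$

**Step 3 (Accurate experts keep their weight).** Fix $\theta$. Its weight is halved in round $k$ only if $|\langle h(\theta)-g,v\rangle|>\sigma\sqrt k$ for $v=z$ or $v=z'$. With $\zeta\sim\mathcal N(0,1)$, this has conditional probability at most

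$$r_k=2\Pr\big(\zeta^2\|h(\theta)-g\|^2/\sigma^2>k\big),\qquad\sum_{k\ge1}r_k\le2\|h(\theta)-g\|^2/\sigma^2.$$

In that round, $1/\omega(\theta)$ grows in expectation by a factor of at most $1+r_k\le e^{r_k}$. Dividing by the product of these factors gives a supermartingale. It follows that $\mathbb E[e^{-2R(\theta)}/\omega_n(\theta)]\le1$.

By Cauchy–Schwarz,

$$e^{-2\Lambda}\le W_n\int\frac{e^{-2R}}{\omega_n}\,d\Pi .$$

Taking logarithms and using Jensen's inequality gives $\mathbb E[-\ln W_n]\le2\,\mathbb E\Lambda$. Substitute this in (3) and let $n\to\infty$. ∎

### A.2 Proof of Lemma 2

Rescale so that $\tau=1$. Write $H=\mathrm{KL}(p\|\nu)$, which we may assume finite.

**Step 1 (A penalty built from $\nu$).** Define

$$\psi(y)=2\ln\int e^{\langle y,a\rangle/2-\|a\|^2/8}\,\nu(da),\qquad\chi(u)=\psi^*(u)-\|u\|^2/4,$$

where $\psi^*$ is the convex conjugate. The function $\psi$ is finite and convex, so $\psi^{**}=\psi$. By (1), for every $y$,

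$$\psi(y)\ge\langle y,\bar g\rangle-(\|\bar g\|^2+v)/4-2H.$$

Hence $\chi(\bar g)\le2H+v/4$. For $j\ge0$, set

$$D_j(y)=\arg\min_u\{\chi(u)+2^{j-1}\|u-y\|^2\}.$$

The objective is proper, closed and strongly convex. Its minimizer is therefore unique and is measurable in $(\nu,y)$.

**Step 2 (Summing the errors).** For $Z\sim\mathcal N(0,I)$, put

$$\epsilon_j=\mathbb E\|D_j(\bar g+2^{-j}Z)-\bar g\|^2,\qquad\Psi(s)=\sup_u\Big\{\langle Z,u-\bar g\rangle-\frac s2\|u-\bar g\|^2-\chi(u)\Big\}.$$

At $s=2^j$, the maximizer is $D_j(\bar g+2^{-j}Z)$. Using the same point at $s/2$ gives

$$\Psi(2^{j-1})-\Psi(2^j)\ge2^{j-2}\|D_j(\bar g+2^{-j}Z)-\bar g\|^2.$$

Taking $u=\bar g$ shows that $\Psi(s)\ge-\chi(\bar g)$ for all $s$. At the other end,

$$\Psi(1/2)=\psi(Z+\bar g/2)-\langle Z,\bar g\rangle-\frac{\|\bar g\|^2}4=2\ln\int e^{\langle Z,a-\bar g\rangle/2-\|a-\bar g\|^2/8}\,\nu(da).$$

The last integral has expectation one, so $\mathbb E\Psi(1/2)\le0$. Telescoping yields

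$$\sum_{j\ge0}2^j\epsilon_j\le4\chi(\bar g)\le8H+v.\tag{4}$$

**Step 3 (Constructing the priors).** Let $q_0=\nu*\mathcal N(0,I)$. Given $Y\sim q_j$ and an independent standard Gaussian $Z'$, let $q_{j+1}$ be the law of

$$\frac14Y+\frac34\Big(D_j(Y)+\frac{2^{-j}}{\sqrt3}Z'\Big).\tag{5}$$

Let $\pi_j[\nu]$ be the law of $D_j(Y)$. None of these laws depends on $p$.

Put $I_j=\mathrm{KL}(\mathcal N(\bar g,4^{-j}I)\|q_j)$. Compare an independent pair $a\sim p$, $Y\sim\mathcal N(\bar g,I)$ with the pair $a\sim\nu$, $Y\sim\mathcal N(a,I)$. Data processing gives $I_0\le H+v/2$.

If $Y\sim\mathcal N(\bar g,4^{-j}I)$ and $D_j(Y)$ is replaced by $\bar g$, then (5) has law $\mathcal N(\bar g,4^{-j-1}I)$. The chain rule and data processing therefore give

$$I_{j+1}\le I_j+\tfrac32\,4^j\epsilon_j .$$

**Step 4 (Conclusion).** Apply (1) with $\Pi=q_j$ and $\Pi'=\mathcal N(\bar g,4^{-j}I)$. The $j$-th bracket in the lemma is at most $I_j+2\cdot4^j\epsilon_j$. By Step 3 and (4), the weighted sum is at most

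$$2I_0+\frac72\sum_j2^j\epsilon_j\le30H+5v.\qquad∎$$

### A.3 Proof of Theorem 1

Until termination is established, sums range over the steps that are started.

**Step 1 (Bits bound relative entropy).** Pad each true message with independent fair bits. Conditionally on our entire run, let $\Pi'$ be the law of the reference seeds and padded messages. Let $\Pi_0$ be the prior law of $(\rho_t,w_t)_t$.

The seeds have the same law under both measures. Given the seeds, a completed tuple of messages has probability $2^{-\sum_t\ell_t}$ under $\Pi_0$ and at most one under $\Pi'$. The padding is fair under both. Hence

$$\mathbb E\,\mathrm{KL}(\Pi'\|\Pi_0)\le B\ln2.\tag{6}$$

Let $\mu_t$ be the law of $\tilde g_t$ given $\mathcal G_t$. Let $\nu_t$ be $\nu_t^\theta$ evaluated at the true reference history. The same argument for one step, followed by data processing, gives

$$\mathrm{KL}(\mu_t\|\nu_t)\le\ln2\cdot\mathbb E[\ell_t\mid\mathcal G_t].\tag{7}$$

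**Step 2 (Number of rounds).** Define the nonnegative, $\mathcal G_t$-measurable quantities

$$\kappa_{t,j}=-\ln\int e^{-4^j\|h-g_t\|^2/\tau^2}\,\pi_j[\nu_t](dh).$$

In the definition of $\Lambda$, first integrate over the independent variables $\upsilon_{t,j}$. Then apply (1) with $\Pi'$, and use (6). Since $J_t$ is independent of $\mathcal G_t$,

$$\mathbb E\Lambda\le B\ln2+\mathbb E\sum_t\sum_{j\le J_t}\kappa_{t,j}=B\ln2+\mathbb E\sum_t\sum_{j\le j_*}2^{-j}\kappa_{t,j}.$$

Now use $\|h-g_t\|^2\le2\|h-\bar g_t\|^2+2\|\bar g_t-g_t\|^2$, and apply Lemma 2 with $p=\mu_t$. The variances of the $\mu_t$ have expected sum at most $M$. With (7), this gives

$$\mathbb E\Lambda\le31B\ln2+\frac{5M+4\cdot2^{j_*}S}{\tau^2}\le22Q.$$

The expected number of calls is at most $2T$. By Lemma 1(ii), the expected number of rounds is $O(Q)$. Thus the algorithm terminates almost surely, and $\hat N=O(Q)$.

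**Step 3 (Error and bias).** Fix $t$, and write $\mathbb E_t$ for expectation given $\mathcal F_t$. Define $u_j$ and its number of rounds $K_j$ for every finite $j\le j_*$ by continuing the calls hypothetically. These variables are independent of $J_t$.

The expected number of actual rounds at this step is $n_t=\sum_j2^{-j}\mathbb E_tK_j$, which is finite almost surely. Put $\delta_j=\mathbb E_t\|u_j-g_t\|^2$. Lemma 1(i) gives

$$\sum_j2^j\delta_j\le2\tau^2n_t.\tag{8}$$

Since $p_j\ge2^{-j-1}$,

$$\mathbb E_t\|\hat g_t-u_0\|^2\le\sum_{j\ge1}2^{j+2}(\delta_j+\delta_{j-1})\le12\sum_j2^j\delta_j .$$

It follows that $\mathbb E_t\|\hat g_t-g_t\|^2\le52\tau^2n_t$.

The mean of $\hat g_t$ telescopes. For finite $j_*$ it equals $\mathbb E_tu_{j_*}$, so by (8) the squared bias is at most $\delta_{j_*}\le2^{1-j_*}\tau^2n_t$. For $j_*=\infty$, (8) gives $\delta_j\to0$, and the mean is $g_t$.

Summing over $t$ and using Step 2 proves the bounds. The stated parameter choice gives $Q\le3(T+B_0)$ and $2^{-j_*}\le2S_0/M_0$. ∎

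### A.4 Proof of Corollary 1

Take $j_*=\infty$ and $\tau^2=q(\sigma^2+\epsilon^2)/\beta$. Let $A=T^{-1}\sum_t\mathbb E\|\nabla f(x_t)\|^2$. This is finite, by induction from smoothness and $\hat M<\infty$. The hypotheses give

$$Q\le\beta T\Big(2+\frac{A+\sigma^2}{\epsilon^2+\sigma^2}\Big).$$

By Theorem 1, $\hat g_t$ is unbiased and

$$\sum_t\mathbb E\|\hat g_t\|^2\le C_1qT(A+\sigma^2+\epsilon^2)$$

for a universal constant $C_1$. The descent inequality gives

$$A\le\frac{\Delta}{\eta T}+\frac{C_1L\eta q}{2}(A+\sigma^2+\epsilon^2).$$

Choose $\eta=\epsilon^2/[2C_1Lq(\sigma^2+\epsilon^2)]$ and $T=\max\{1,\lceil2\Delta/(\eta\epsilon^2)\rceil\}$. Then $A\le A/4+3\epsilon^2/4$. Hence $A\le\epsilon^2$ and $Q\le3\beta T$. ∎

### A.5 Proofs of Theorem 2 and Corollary 2

**Step 1 (The scheme).** Let $\lambda=1/48$, and start with unit weights. In each of the $k$ rounds of step $t$, record the weighted mean $\bar h$ of the predictions. Then take a direction $z$, form

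$$\xi=\sqrt{\pi/2}\,\operatorname{sign}(\langle g_t,z\rangle)\,z,$$

and multiply the weight of an expert predicting $h$ by

$$F(h)=\exp\big(2\lambda\langle\xi,h\rangle-(\lambda-4\lambda^2)\|h\|^2\big).$$

Output the average of the $k$ vectors $\bar h/2$.

The vector $\sqrt{2/\pi}\,\xi$ has a half-normal component along $e_t$ and an independent standard Gaussian component orthogonal to it. Thus $\mathbb E\xi=e_t$. Gaussian concentration for the 1-Lipschitz function $|\cdot|$ gives

$$\mathbb Ee^{\langle v,\xi-e_t\rangle}\le e^{\pi\|v\|^2/4}\le e^{\|v\|^2}.\tag{9}$$

**Step 2 (Upper bound on the weight).** By (9), $\mathbb EF(h)\le e^x$ with $x=\lambda\gamma_t(h)+8\lambda^2\|h\|^2$. Here $|x|\le4\lambda\|h\|\le1$, so

$$\mathbb EF(h)\le1+x+x^2\le1+\lambda\big(2\langle e_t,h\rangle-\|h\|^2/2\big).$$

By Jensen's inequality, the logarithm of the total weight increases in expectation by at most $2\lambda\gamma_t(\bar h/2)$ per round. Since $\gamma_t$ is concave, the final total weight $W$ satisfies

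$$\mathbb E\ln W\le2\lambda k\,\mathbb E\Gamma(\hat g).$$

**Step 3 (Lower bound on the weight).** For each expert with final weight $\omega(\theta)$,

$$\frac{e^{\lambda k\Gamma(h(\theta))}}{\omega(\theta)}=\exp\sum_{\text{rounds}}\big(-2\lambda\langle\xi-e_t,h_t(\theta)\rangle-4\lambda^2\|h_t(\theta)\|^2\big).$$

By (9), this has expectation at most one. Cauchy–Schwarz and Jensen's inequality, as in A.1, give

$$\mathbb E\ln W\ge2\,\mathbb E\ln\int e^{\lambda k\Gamma(h(\theta))/2}\,d\Pi.$$

Together with Step 2, this proves (2).

For a reference decoder, use the experts $(\rho_t,w_t)_t$. Each predicts its decoder output projected onto the unit ball, which cannot lower the gain. Apply (1) and (6) to (2), and note that $48\ln2<34$. This proves Theorem 2.

**Step 4 (Schedules).** Encode window lengths and ranks in unary. Encode each frame by an $\epsilon$-net of the operator-norm unit ball. At each step, encode the tuple of cores of $P_te_t$ by an $\epsilon$-net of the Euclidean unit ball.

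The unit ball of a $p$-dimensional norm contains an $\epsilon$-net of size at most $(3/\epsilon)^p$. We therefore obtain a prefix code of length $O(\mathrm{cost}\cdot\ln(3/\epsilon))$. Its codewords are the experts, with prior mass at least $2^{-\text{length}}$.

The decoded prediction lies in the unit ball and within $3\epsilon$ of $P_te_t$. Its gain is at least

$$1-(\|e_t-P_te_t\|+3\epsilon)^2\ge\|P_te_t\|^2-15\epsilon.$$

On each realization, bound the integral in (2) below by the contribution of this one expert. Taking the supremum over schedules proves Corollary 2. ∎

### A.6 Proof of Theorem 3

**Part (a).** Fix a unit vector $v$. Let $g\sim\mathcal N(0,\Sigma)$ with $\Sigma=I/d+\alpha vv^\top$, and put $e=g/\|g\|$.

With probability at least $0.4$, both $|\langle g,v\rangle|\ge\sqrt\alpha/2$ and $\|g\|^2\le10$. Thus $a:=\mathbb E|\langle e,v\rangle|\ge\sqrt\alpha/16$. The output $a\operatorname{sign}(\langle g,v\rangle)v$ has expected gain $a^2\ge\alpha/256$.

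For the upper bound we may assume $k\le d$, since gain is at most one. Let $A$ have the $k$ Gaussian directions as rows. The best expected gain is $\mathbb E\|\mathbb E[e\mid A,Ag]\|^2$. Since $A\Sigma A^\top\succeq AA^\top/d$ and the row space of $A$ is uniformly distributed,

$$\mathbb E\|\mathbb E[g\mid A,Ag]\|^2=\mathbb E\operatorname{tr}\big[\Sigma A^\top(A\Sigma A^\top)^{-1}A\Sigma\big]\le k\operatorname{tr}\Sigma^2\le4k\alpha^2.$$

Also,

$$\mathbb E\|g-e\|^2\le\mathbb E(\|g\|^2-1)^2=\alpha^2+2\operatorname{tr}\Sigma^2\le9\alpha^2.$$

The gain is therefore at most $8k\alpha^2+18\alpha^2\le26k\alpha^2$.

**A construction for (b) and (c).** Take a map $x:\{0,1\}^b\to\{\pm d^{-1/2}\}^d$, a uniform string $s$, and independent $\xi\sim\mathcal N(0,I_d/d)$. Set

$$g=\Big(x(s)+\delta\xi,\ \ d^{-1}\sum_{i=1}^bs_i2^{-i}\Big).$$

One $b$-bit probe of the last coordinate, or $b$ comparisons, reveals $s$. This gives mean squared error $\delta^2$.

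Write the first $\lfloor d/5\rfloor$ Gaussian directions as the rows of $(A,a)$, where $a$ is the last column. With probability $1-o(1)$ as $d\to\infty$, we have $\|a\|\le\sqrt d$ and the least singular value of $A$ is at least $\sqrt d/2$.

Given such directions and $s$, the answers are Gaussian with covariance at least $\delta^2I/4$. Setting the last coordinate of $g$ to zero moves their mean by at most $d^{-1/2}$. It therefore changes the joint law of $s$, the directions and the answers by $o(1)$ in total variation.

Suppose a scheme has mean squared error at most $1/100$ and expected cost at most $N\le d/20$. By Markov's inequality, with probability at least $0.59$ it has cost at most $4N$ and error at most $1/4$. Also, $\delta\|\xi\|\le1/12$ with probability $1-o(1)$. Hence, for large $d$:

$(\ast)$ On input $(x(s)+\delta\xi,0)$, with probability at least $1/2$, the scheme has cost at most $4N$ and its first $d$ output coordinates lie within $1/3$ of $x(s)$.

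**Part (b).** Take $d$ large, and choose the points $x(s)$ at pairwise distance at least one. If $N>d/20$, the claim already holds. Otherwise $(\ast)$ identifies $s$ with probability at least $1/2$.

The first $n=\lfloor4N\rfloor$ answers reveal the projection of $x(s)+\delta\xi$ onto a uniformly random $n$-dimensional subspace. The expected signal energy is $n/d$, and the noise variance per coordinate is $\delta^2/d$. The Gaussian channel capacity bound and Fano's inequality give

$$\frac b2-1\le\frac n2\log_2(1+\delta^{-2}),$$

which proves the claim.

**Part (c).** Let $x$ be a pseudorandom generator from $b$ bits to $d=b^c$ scaled signs. Suppose a polynomial-time isotropic scheme has error at most $1/100$ with at most $d/20$ expected comparisons.

Given a challenge $y\in\{\pm d^{-1/2}\}^d$, simulate the scheme on $(y+\delta\xi,0)$ for at most $d/5$ comparisons. Accept if its first $d$ output coordinates lie within $1/3$ of $y$. By $(\ast)$, this accepts pseudorandom challenges with probability at least $1/2$.

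Given the directions and coins, there are at most $2^{d/5+1}$ possible outputs. Any two cube points within $1/3$ of one output have inner product at least $7/9$. By Hoeffding's inequality, each output therefore covers at most an $e^{-d/4}$ fraction of the cube. A uniform challenge is accepted with probability at most $2^{d/5+1}e^{-d/4}=o(1)$.

The simulation needs only polynomial precision. Given the directions and coins, there are at most $2^{d/5+1}$ possible thresholds. With probability $1-o(1)$, the noise keeps each probed value at least $2^{-d}$ from all of them. We obtain a polynomial-time distinguisher, contradicting pseudorandomness. ∎
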